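# How Much Averaging Does a Single Count Need? Sharp Limits for Finite Poisson Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Poisson source can be modelled from one observed count by a single Poisson distribution or, more accurately, by a Bayesian average of infinitely many. We determine what can be achieved with at most $k$ of them. For a fixed count and any gamma prior, we find the smallest Kullback–Leibler divergence from the Bayesian model to a $k$-component Poisson mixture as $k\to\infty$, including the constant. For the Audic–Claverie model at count $x$ it is asymptotic to $\pi k^{x+1}(\sqrt2-1)^{4k+x+1}/x!$ nats. We then consider the worst case over all source rates. For all sufficiently large $k$, the minimax expected divergence is exactly half a bit plus the error of a Gaussian approximation problem. That error is $(2-\sqrt3)^{2k+o(k)}$. Hence no fixed number of components reaches half a bit uniformly in the rate, and a fixed count is exponentially easier than the worst case.

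**Keywords:** Poisson distribution; unreplicated data; finite mixtures; expected Kullback–Leibler divergence; minimax risk

## 1. Introduction

When an experiment yields a count and cannot be repeated, a model of the source must be built from one number. Tiňo [1] compared two ways of doing this for a Poisson source. Maximum likelihood commits to one Poisson distribution. The approach of Audic and Claverie [2], extended in [1] to gamma priors, averages over a continuum of them. For large source rates, the expected Kullback–Leibler divergence from the source is about $0.72$ bits for maximum likelihood and half a bit for the Audic–Claverie model.

The two methods are the ends of a scale, with one component and with infinitely many. We ask how much of the benefit of averaging survives when the model may mix at most $k$ Poisson distributions, with rates and weights depending freely on the count. The question has two forms:

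1. *A given count.* Once a count has been observed, how much posterior expected divergence must be given up by using $k$ components? Theorem 3 gives the exact asymptotics as $k\to\infty$, for every fixed count and gamma prior.
2. *An arbitrary source.* What expected divergence can $k$ components guarantee for all source rates at once? Theorem 4 gives a lower bound for every $k$ and shows that it is the exact value for all sufficiently large $k$.

Earlier work on the second question concerns the ends of the scale. The case $k=1$ follows from a theorem of Braess and Sauer [3]. For unrestricted models, Li [4] placed the minimax value between $0.5$ and $0.52$ bits. Approximation by finite mixtures has mainly been studied for Gaussian components. Wu and Verdú [5] obtained exponential convergence from Gauss quadrature. Ma, Wu and Yang [6] determined the required number of components up to constant factors, which leaves the exponent open. We know of no earlier determination of the exponent, or the constant, for the Poisson problems above.

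Several ingredients are borrowed. Testing a quadrature rule against the square of its node polynomial is classical. Gauss rules for a rescaled weight appear in Karvonen, Oates and Girolami [7]. Szegő functions are a known route to sharp constants in rational approximation; see Baratchart, Stahl and Wielonsky [8]. The use of low-rank approximation in the auxiliary Gaussian estimate follows an idea of [6].

Section 2 defines the problems and recalls two earlier results. Section 3 develops the analytic tools, and Section 4 applies them to a given count. Section 5 treats the worst case. Section 6 discusses the findings, and Appendix A contains the Gaussian estimate.

## 2. Single Count Data: From One Component to Infinitely Many

Logarithms are natural, so half a bit is $\frac12\log2$. Write $P(y|\lambda)=e^{-\lambda}\lambda^y/y!$ for $\lambda\ge0$. A *rule* $Q$ assigns a distribution $Q(\cdot|x)$ to each count $x$. Its expected divergence is

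$$\mathcal E(\lambda;Q)=\sum_{x\ge0}P(x|\lambda)\,D_{KL}[P(\cdot|\lambda)\,\|\,Q(\cdot|x)].$$

### 2.1. Bayesian Averaging

Averaging $P(y|\lambda)$ over the gamma distribution with shape $a$ and rate $b$ gives

$$g_{a,b}(y)=\frac{\Gamma(a+y)}{y!\,\Gamma(a)}\,\frac{b^a}{(b+1)^{a+y}}.$$

The model of [1] under a gamma prior with parameters $\alpha,\beta$ is $P_G(\cdot|x,\alpha,\beta)=g_{x+\alpha,\beta+1}$. The Audic–Claverie model is $P_{AC}(\cdot|x)=g_{x+1,1}$. For every distribution $Q$, averaging over the posterior of $\lambda$ gives

$$E\big[D_{KL}[P(\cdot|\lambda)\|Q]\,\big|\,x\big]=E\big[D_{KL}[P(\cdot|\lambda)\|P_G]\,\big|\,x\big]+D_{KL}[P_G\|Q].\tag{1}$$

**Theorem 1** [1] *As $\lambda\to\infty$, $\mathcal E(\lambda;P_{AC})\to\frac12\log2$. For $\alpha=1$ and $\beta>0$,*

$$\mathcal E(\lambda;P_G)=\mathcal E(\lambda;P_{AC})-\log\frac{2(\beta+1)}{\beta+2}+\lambda\log\frac{(\beta+2)^2}{4(\beta+1)}.$$

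The half bit here is a limit and not a uniform bound. Since $P_{AC}(0|0)=1/2$, the expected divergence at $\lambda=0$ is a full bit.

### 2.2. A Single Component

Put $\hat\lambda(0)=1/2$, $\hat\lambda(1)=2$, and $\hat\lambda(x)=x+3/4$ for $x\ge2$.

**Theorem 2** [3] *Let $X$ be binomial with parameters $n,p$, and let $\hat p=\hat\lambda(X)/(\hat\lambda(X)+\hat\lambda(n-X))$. Then, as $n\to\infty$,*

$$n\sup_p E\,D_{KL}[\mathrm{Bernoulli}(p)\|\mathrm{Bernoulli}(\hat p)]\to\tfrac12 .$$

Taking $p=\lambda/n$ and applying Fatou's lemma gives, for all $\lambda\ge0$,

$$\Upsilon(\lambda):=\sum_xP(x|\lambda)\Big[\lambda\log\frac{\lambda}{\hat\lambda(x)}-\lambda+\hat\lambda(x)\Big]\le\frac12.\tag{2}$$

This is the expected divergence of the rule $P(\cdot|\hat\lambda(x))$.

### 2.3. Finitely Many Components

Let $\mathcal M_k$ be the set of mixtures of at most $k$ Poisson distributions. We study

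$$\Delta_k(a,b)=\inf_{Q\in\mathcal M_k}D_{KL}[g_{a,b}\|Q],\qquad \mathcal E_k^*=\inf_{Q:\ Q(\cdot|x)\in\mathcal M_k\ \forall x}\ \sup_{\lambda\ge0}\mathcal E(\lambda;Q).$$

By (1), $\Delta_k(x+\alpha,\beta+1)$ is exactly the price of using $k$ components after observing $x$.

Let $\varphi$ and $\varphi_2$ be the densities of $N(0,1)$ and $N(0,2)$. For a probability measure $\nu$, put $f_\nu(v)=\int\varphi(v-\theta)\,d\nu(\theta)$. Define

$$\gamma_k=\inf\{D_{KL}[\varphi_2\|f_\nu]:\ \nu\text{ is supported on at most }k\text{ points}\}.$$

Appendix A shows that

$$\gamma_k=(2-\sqrt3)^{2k+o(k)}.\tag{3}$$

## 3. Test Functions for the Bayesian Model

In Sections 3 and 4 we fix $a,b>0$ and write $g=g_{a,b}$. Constants may depend on $a,b$. Put

$$c=b+1,\quad d=\sqrt{bc},\quad A=\sqrt{c/b},\quad B=1/\sqrt b,\quad R=\sqrt c+\sqrt b .$$

Then $R+R^{-1}=2\sqrt c$, $R-R^{-1}=2\sqrt b$ and $(A-1)R=(A+1)/R=B$.

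### 3.1. Passing to the Complex Plane

For a real sequence $T$, let $\|T\|^2=\sum_yT(y)^2g(y)$ and $U_T(z)=\sum_yT(y)z^y/y!$. The mean of $T$ under $P(\cdot|\lambda)$ is $e^{-\lambda}U_T(\lambda)$. With $K_{a-1}$ the modified Bessel function, define

$$\omega(s)=\frac{2b^ac^{(1-a)/2}}{\pi\Gamma(a)}s^{a-1}K_{a-1}(2\sqrt c\,s)\sim\frac{b^ac^{1/4-a/2}}{\sqrt\pi\,\Gamma(a)}s^{a-3/2}e^{-2\sqrt c\,s}\quad(s\to\infty).$$

The Mellin transform of $K_{a-1}$ gives $\int_{\mathbb C}|z|^{2y}\omega(|z|)\,d^2z=(y!)^2g(y)$. Monomials are orthogonal for a radial weight, so

$$\|T\|^2=\int_{\mathbb C}|U_T(z)|^2\omega(|z|)\,d^2z.\tag{4}$$

We use the coordinates

$$z=k\zeta/d,\qquad \zeta=w+2+1/w,\qquad w=re^{it},\quad r\ge1.$$

The circle $r=1$ corresponds to the segment $[0,4]$ in the $\zeta$-plane, and larger circles correspond to ellipses around it. We have $|\zeta|=r+1/r+2\cos t$ and $\operatorname{Re}\zeta=2+(r+1/r)\cos t$. The average over $t$ at fixed $r$ is written $\langle\cdot\rangle_r$.

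Let $m_k$ be the gamma distribution with shape $a$ and rate $k$. Substituting $\lambda=k\zeta/d$ gives

$$e^{-\lambda}\,\frac{b^a\lambda^{a-1}e^{-b\lambda}}{\Gamma(a)}\,d\lambda=(b/d)^a\,e^{-(A-1)k\zeta}\,dm_k(\zeta).\tag{5}$$

### 3.2. Polynomials of Degree $k$

Let $\ell_0,\ell_1,\dots$ be the orthonormal polynomials of $m_k$, with positive leading coefficients. They are rescaled Laguerre polynomials [9] and satisfy

$$\zeta\ell_n=e_{n+1}\ell_{n+1}+\frac{2n+a}k\ell_n+e_n\ell_{n-1},\qquad e_n=\frac{\sqrt{n(n+a-1)}}k.\tag{6}$$

We use their classical exterior asymptotics (see, e.g., [10]). For each $\delta>0$, uniformly in $r\ge1+\delta$,

$$\ell_k(\zeta)^2=(1+o(1))\,\frac{\Gamma(a)}{2\pi k^a}\,\frac{w^{2k}e^{2k(1+1/w)}}{(1+1/w)^{2a-2}(1-w^{-2})},\qquad \frac{\ell_{k-j}}{\ell_k}\to w^{-j}\quad(j\ge0\text{ fixed}).\tag{7}$$

Let $H^2$ be the space of series $\sum_{j\ge0}c_jw^{-j}$ with square-summable coefficients.

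**Lemma 1** *Let $p_k=\sum_{j=0}^kc_{k,j}\ell_{k-j}$ be real polynomials with $\int p_k^2\,dm_k$ bounded, and let $L>4$.*

*(i) For large $k$, $p_k/\ell_k$ is uniformly bounded on $r\ge1+\delta$. Also, $\int_L^\infty\zeta^jp_k^2\,dm_k\to0$ for every $j\ge0$.*

*(ii) Along a subsequence, $c_{k,j}\to c_j$ for all $j$, and $p_k/\ell_k\to F=\sum c_jw^{-j}\in H^2$ locally uniformly in $r>1$. For every continuous $W\ge0$ on $[0,L]$,*

$$\liminf\int_0^Lp_k^2W\,dm_k\ge\langle|F|^2W\rangle_1 .$$

*(iii) If $c_{k,j}=c_j$ is a fixed, finitely supported sequence, the integral in (ii) converges to $\langle|F|^2W\rangle_1$.*

Proof: By (6), the zeros $\zeta_i$ of $\ell_n$, $n\le k$, lie in $[0,4+O(1/k)]$. Let $\mu_i$ be the corresponding Gauss weights. For $\deg p<n$, Lagrange interpolation and the Cauchy–Schwarz inequality give

$$\Big|\frac{p(\zeta)}{\ell_n(\zeta)}\Big|=e_n\Big|\sum_i\frac{\mu_i\,p(\zeta_i)\ell_{n-1}(\zeta_i)}{\zeta-\zeta_i}\Big|\le\frac{e_n\,(\int p^2dm_k)^{1/2}}{\min_i|\zeta-\zeta_i|}.\tag{8}$$

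This proves the first claim of (i).

For $n=k+O(1)$, the coefficients in (6) tend to $1,2,1$. In the limit, multiplication by $\zeta$ therefore acts on coefficients as multiplication by $w+2+1/w$. In particular, the moments of $\ell_k^2\,dm_k$ tend to those of $2+2\cos t\in[0,4]$. Markov's inequality for high moments gives $\int_L^\infty\zeta^j\ell_k^2\,dm_k\to0$, and (i) follows.

Choose a subsequence along which all coefficients converge. By (8), the terms of $p_k$ with $j>N$ sum to $O(|\ell_{k-N}|)$ on $r\ge1+\delta$, with a constant independent of $N$. Together with (7), this gives $p_k/\ell_k\to F$.

For a real polynomial $S$ and $j\in\mathbb Z$, the coefficient of $\ell_{k-j}$ in $Sp_k$ tends to that of $w^{-j}$ in $SF$. Parseval's identity, Fatou's lemma and (i) prove (ii) for $W=S^2$. In case (iii) the sums are finite, so equality holds. Finally, squares of polynomials approximate every continuous $W\ge0$ uniformly. □

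### 3.3. Concentration on an Ellipse

Put $E_k(\zeta)=\ell_k(\zeta)^2e^{(A-1)k\zeta}$ and

$$Z_k=\frac{\Gamma(a)\,b^{a/2}R^{4k+a}}{2\pi c^ak^a},\qquad J(t)=\frac{|1+1/w|^{1-2a}}{|1-1/w|}\bigg|_{r=R}.$$

Note that $\langle\log J\rangle_R=0$. Near the ellipse $r=R$, define a coordinate $\xi$ by

$$r=R+\frac{R\,\xi}{2\sqrt{k(A-B\cos t)}}.\tag{9}$$

**Lemma 2** *(i) Uniformly for bounded $\xi$,*

$$|E_k|^2\,\omega(|z|)\,d^2z=(1+o(1))\,Z_k\,J(t)\,\varphi(\xi)\,d\xi\,\frac{dt}{2\pi}.$$

*(ii) Let $p_k,F$ be as in Lemma 1(ii), and let $S$ be a real polynomial in $\zeta$. Define $T_k$ by $U_{T_k}(z)=p_k(\zeta)^2S(\zeta)^2e^{(A-1)k\zeta}$. Then*

$$\|T_k\|^2=Z_k\big(\langle|FS|^4J\rangle_R+o(1)\big).$$

*(iii) If in addition $S(4c)=0$, then $\sup_y|T_k(y)|=o(Z_k)$.*

Proof: The area element is $d^2z=(k/d)^2|1-w^{-2}|^2r\,dr\,dt$, and $|\zeta|=r|1+1/w|^2$. By (7), on $r\ge1+\delta$ the measure in (i) equals

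$$(1+o(1))\,\frac{\Gamma(a)b^{a/2-1/4}}{4\pi^{5/2}c^a}\,k^{1/2-a}\,r^{a-1/2}\,|1+1/w|^{1-2a}\,e^{k\Psi}\,dr\,dt,\tag{10}$$

where

$$\begin{aligned}\Psi(r,t)&=4\log r+4+\frac{4\cos t}r+2(A-1)\operatorname{Re}\zeta-2B|\zeta|\\&=4\log r+4A-2B\Big(r+\frac1r\Big)+2(A-1)\frac{(r-R)^2}r\cos t.\end{aligned}$$

At $r=R$ we have $\Psi=4\log R$, $\partial_r\Psi=0$ and $\partial_r^2\Psi=-4(A-B\cos t)/R^2$. There, also, $A-B\cos t=R|1-1/w|^2/(2\sqrt b)$. Substituting (9) in (10) proves (i).

For (ii), observe that

$$\Psi(r,t)\le\Psi(r,0),\qquad \partial_r\Psi(r,0)=\frac{4(r-1)(R-r)}{(R+1)r^2}.$$

Thus $\Psi$ is maximal exactly on $r=R$ and tends to $-\infty$ linearly in $r$. Laplace's method and Lemma 1 show that the region $r\ge1+\delta$ contributes the stated amount to (4).

On $r\le1+\delta$, apply the maximum principle to $p_k^2e^{-k\zeta}$. Since $2+2/w-\zeta=1/w-w$ has real part $O(\delta)$ there, we obtain

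$$|p_k|^2\le C_\delta\,e^{C\delta k}\,\big|w^{2k}e^{2k(1+1/w)}\big|.\tag{11}$$

The function $\omega(|z|)e^{2\sqrt c|z|}$ is locally integrable and grows at most polynomially. For small fixed $\delta$, this region therefore contributes exponentially less than $Z_k$.

For (iii), Cauchy's estimate on $|z|=y$ and Stirling's formula give

$$\sup_y|T_k(y)|\le C\sup_z\,(1+|z|)^{1/2}\,|U_{T_k}(z)|\,e^{-|z|}.$$

On $r\ge1+\delta$ we have $|U_{T_k}|e^{-|z|}\le Ck^{-a}|S|^2e^{k\Phi}$, where

$$\Phi(r,t)=2\log r+2+\frac{2\cos t}r+(A-1)\operatorname{Re}\zeta-\frac{|\zeta|}d .$$

The coefficient of $\cos t$ in $\Phi$ is $(A-1)r+(A+1)/r-2/d\ge2B-2/d>0$. Moreover,

$$\partial_r\Phi(r,0)=\frac{2(r-1)(R^2-r)}{(R^2+1)r^2}.$$

Hence $\Phi$ has a unique, nondegenerate maximum, of value $4\log R$, at $w=R^2$. This is the point $\zeta=4c$, where $S$ vanishes. It follows that $(1+|\zeta|)^{1/2}|S|^2e^{k\Phi}=O(R^{4k}/k)$. The region $r\le1+\delta$ is negligible by (11). Therefore $\sup|T_k|=O(k^{-a-1/2}R^{4k})=o(Z_k)$. □

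## 4. The Price of $k$ Components at a Given Count

**Theorem 3** *Fix $a,b>0$ and let $R=\sqrt{b+1}+\sqrt b$. As $k\to\infty$,*

$$\Delta_k(a,b)\sim\varepsilon_k:=\frac{\pi}{\Gamma(a)}\Big(\frac{k\sqrt b}{R}\Big)^aR^{-4k}.$$

*In particular, for each fixed count $x$,*

$$\inf_{Q\in\mathcal M_k}D_{KL}[P_{AC}(\cdot|x)\|Q]\sim\frac{\pi\,k^{x+1}}{x!}\,(\sqrt2-1)^{4k+x+1}.$$

Proof: Note that $2\varepsilon_k=(b/d)^{2a}/Z_k$.

*Step 1: lower bound.* Let $Q_k\in\mathcal M_k$ be arbitrary. It suffices to show that every subsequence has a further subsequence with $\liminf D_{KL}[g\|Q_k]/\varepsilon_k\ge1$.

Let $p_k$ be a real polynomial of degree at most $k$ vanishing at the rescaled rates of $Q_k$, with $\int p_k^2\,dm_k=1$. Pass to a subsequence as in Lemma 1. For a real polynomial $S$ with $S(4c)=0$, take $T_k$ from Lemma 2. By construction and (5),

$$\sum_yT_kQ_k=0,\qquad\sum_yT_k\,g=(b/d)^a\int p_k^2S^2\,dm_k.$$

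Fix $\eta>0$ and put $\eta_k=\eta(b/d)^a/Z_k$. By Lemma 2(iii), $\sup|\eta_kT_k|\to0$. Hence $(1+\eta_kT_k)Q_k$ is a probability distribution for large $k$. The divergence from $g$ to it is nonnegative, so

$$D_{KL}[g\|Q_k]\ge\sum_yg\log(1+\eta_kT_k)\ge\eta_k\sum_yT_kg-\big(\tfrac12+o(1)\big)\eta_k^2\|T_k\|^2.$$

With $I_1=\liminf\int p_k^2S^2\,dm_k$ and $I_2=\langle|FS|^4J\rangle_R$, this gives

$$\liminf D_{KL}[g\|Q_k]/\varepsilon_k\ge2\eta I_1-\eta^2I_2.\tag{12}$$

If $F\equiv0$, take $S=\zeta-4c$. Then $I_2=0$, while $I_1>0$ by Lemma 1(i) with $4<L<4c$. Letting $\eta\to\infty$ finishes this case.

Otherwise, fix $\delta>0$. On $r=R$, the real parts of real polynomials in $\zeta$ are all the cosine polynomials, and $J$ and $|F|$ are even in $t$. So some real polynomial $H$ satisfies

$$\big|4\operatorname{Re}H+\log\big(J(|F|^4+\delta)\big)\big|\le\delta\quad\text{on }r=R.$$

The point $4c$ lies outside the ellipse. Runge's theorem, applied to $e^H/(\zeta-4c)$, gives a real polynomial $S$ that vanishes at $4c$, has no zeros in $r\le R$, and satisfies

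$$\big|\log\big(|S|^4J(|F|^4+\delta)\big)\big|\le2\delta\quad\text{on }r=R.$$

In particular, $I_2\le e^{2\delta}$.

Since $\log|S|$ is harmonic inside the ellipse, $\langle\log|S|\rangle_1=\langle\log|S|\rangle_R$. Since $F\in H^2$, $\langle\log|F|\rangle_1\ge\langle\log|F|\rangle_R$. Lemma 1(ii) and Jensen's inequality now give

$$\log I_1\ge\langle\log|FS|^2\rangle_1\ge\langle\log|FS|^2\rangle_R\ge\frac12\Big\langle\log\frac{|F|^4}{|F|^4+\delta}\Big\rangle_R-\delta.$$

The right side tends to $0$ with $\delta$, because $\log|F|$ is integrable on $r=R$. Taking $\eta=1$ in (12) proves the lower bound.

*Step 2: construction of a mixture.* Fix $\delta>0$. Since $\log J$ is even and has mean zero, we can choose finitely many real numbers $h_n$, $n\ge1$, with

$$\Big|\log J+4\sum_nh_n(R^n-R^{-n})\cos nt\Big|\le\delta.$$

We now redefine

$$S=\exp\sum_nh_n(w^n+w^{-n}),\qquad F=\exp\Big(-2\sum_nh_nw^{-n}\Big).$$

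Then $S$ is an entire, zero-free function of $\zeta$, and $F(\infty)=1$. Also $|FS|=1$ on $r=1$, and $|FS|^4J\ge e^{-\delta}$ on $r=R$.

The rightmost point of the ellipse is $2+2\sqrt c$, and

$$(c-\sqrt c)(2+2\sqrt c)/d=2\sqrt b>2\operatorname{arsinh}\sqrt b=2\log R.$$

We can therefore fix $L\in(4,2+2\sqrt c)$ with

$$(c-\sqrt c)L/d>2\log R.\tag{13}$$

Let $p_k$ minimize $\int_0^Lp^2S^2\,dm_k$ among polynomials of the form $\ell_k+{}$lower terms. It is the $k$-th orthogonal polynomial of $S^2\,dm_k$ on $[0,L]$. Lemma 1(iii), applied to partial sums of $F$, shows that the minimum is at most $1+o(1)$. Lemma 1(i), applied after normalization, then shows that $\int p_k^2\,dm_k$ is bounded.

Any subsequential limit $\tilde F$ of $p_k/\ell_k$ satisfies $\tilde F(\infty)=1$ and $\langle|\tilde F/F|^2\rangle_1\le1$. This forces $\tilde F=F$, so $p_k/\ell_k\to F$.

By Lemma 1(ii), every weak limit of $p_k^2S^2\,dm_k$ on $[0,L]$ dominates the law of $2+2\cos t$. Its mass is at most one, so it equals that law. Thus, uniformly near $r=R$,

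$$C_k(\zeta):=\int_0^L\frac{p_k(s)^2S(s)^2}{\zeta-s}\,dm_k(s)\longrightarrow\frac1{w-1/w}.\tag{14}$$

Let $\zeta_i$ and $\mu_i>0$ be the nodes and weights of the $k$-point Gauss rule for $S^2\,dm_k$ on $[0,L]$. Put $\lambda_i=k\zeta_i/d$ and

$$\tilde Q=(b/d)^a\sum_{i=1}^k\mu_i\,S(\zeta_i)^{-2}\,e^{(d-b)\lambda_i}\,P(\cdot|\lambda_i).$$

*Step 3: the $\chi^2$ error.* Let $T$ be finitely supported with $\|T\|=1$. The estimates below are uniform in $T$. By Cauchy–Schwarz,

$$|e^{-\lambda}U_T(\lambda)|\le\Big(\sum_yP(y|\lambda)^2/g(y)\Big)^{1/2}\le C(1+\lambda)e^{(\sqrt c-1)\lambda}.$$

By (13), the rates $\lambda>kL/d$ therefore contribute $o(\sqrt{\varepsilon_k})$ to $\sum Tg$.

Put $V=U_Te^{-(A-1)k\zeta}S^{-2}$. By (5), the rest of $\sum T(g-\tilde Q)$ equals $(b/d)^aI$, where

$$I=\int_0^LVS^2\,dm_k-\sum_i\mu_iV(\zeta_i)=\frac1{2\pi i}\oint\frac{V(\zeta)\,C_k(\zeta)}{p_k(\zeta)^2}\,d\zeta.$$

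The last equality is Hermite's remainder formula. It holds for any contour around $[0,L]$.

Take the contour (9) with $\xi$ constant and $|\xi|\le M$. On it, (14) gives $|C_k\,d\zeta|=(1+o(1))\,dt$. Hence

$$|I|\le(1+o(1))\int_0^{2\pi}\Big|\frac{U_T}{E_k}\Big|\,|FS|^{-2}\,\frac{dt}{2\pi}.$$

Integrate against $\varphi(\xi)\,d\xi$ over $[-M,M]$. Cauchy–Schwarz, Lemma 2(i) and (4) yield

$$|I|^2\int_{-M}^M\varphi\le\frac{1+o(1)}{Z_k}\Big\langle\frac1{|FS|^4J}\Big\rangle_R\le\frac{e^\delta+o(1)}{Z_k}.$$

Taking the supremum over $T$, and then $M$ large, we obtain

$$\sum_y(\tilde Q-g)^2/g\le(2e^\delta+o(1))\,\varepsilon_k.\tag{15}$$

The total mass $s$ of $\tilde Q$ tends to one, and $\sum(\tilde Q-sg)^2/g\le\sum(\tilde Q-g)^2/g$. So (15) also holds for $Q=\tilde Q/s\in\mathcal M_k$.

*Step 4: from $\chi^2$ to divergence.* Put $h=Q/g$, and let $y_k$ be the largest $y$ with $g(y)\ge k\varepsilon_k$. Then $y_k\asymp k$ and $g(y_k)=O(k\varepsilon_k)$. By (15) and unimodality of $g$, we have $h=1+O(k^{-1/2})$ on $[0,y_k]$.

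The sequence $y!\,Q(y)$ is a moment sequence on $[0,\infty)$, hence log-convex. Equivalently, $(a+y)h(y+1)/h(y)$ is nondecreasing. Extrapolating from $y_k-1$ and $y_k$ gives

$$\log h(y_k+j)\ge-C\big(jk^{-1/2}+j^2/k\big),\qquad j\ge1.$$

In particular, $h\ge1-Ck^{-1/4}$ for $y\le y_k+k^{1/4}$.

Now write $D_{KL}[g\|Q]=\sum g\,(h-1-\log h)$. Each term with $h\ge1-Ck^{-1/4}$ is at most $(\frac12+o(1))\,g\,(h-1)^2$. The other terms total at most

$$C\sum_{j>k^{1/4}}j^2g(y_k+j)=o(\varepsilon_k),$$

since $g$ decays geometrically. Thus $D_{KL}[g\|Q]\le(e^\delta+o(1))\varepsilon_k$, and $\delta$ was arbitrary. □

The count $x$ and the prior shape $\alpha$ affect only the factor in front of the exponential. The exponent depends on $\beta$ alone. Asymptotically, each further component divides the error by $(\sqrt{\beta+2}+\sqrt{\beta+1})^4$.

## 5. Worst-Case Expected Divergence with $k$ Components

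**Theorem 4** *For every $k\ge1$,*

$$\mathcal E_k^*\ge\tfrac12\log2+\gamma_k.$$

*Equality holds for $k=1$ and for all sufficiently large $k$. Consequently,*

$$\mathcal E_k^*=\tfrac12\log2+(2-\sqrt3)^{2k+o(k)}.$$

The lower bound comes from large rates, where Poisson distributions are nearly Gaussian. Equality is more delicate, because $\gamma_k$ is exponentially small while the Gaussian approximation has errors of order $\lambda^{-1/2}$. We cancel those errors by using the parity of the count as a coin. The remaining errors are absorbed by the margin in the following lemma.

**Lemma 3** *There are $c_0>0$ and a rule $Q_0$ such that every $Q_0(\cdot|x)$ is a Poisson mixture, $Q_0(\cdot|x)=g_{x+3/4,1}$ for $x\ge2$, and*

$$\mathcal E(\lambda;Q_0)\le\tfrac12\log2-\frac{c_0}{1+\lambda}\qquad\text{for all }\lambda\ge0.$$

Proof: We combine (2) with the known representation of prediction as estimation integrated over time (see [4,11]). Run a pure birth process $N_t$ on $[1,2]$, with $N_1=x$ and jump rate $\hat\lambda(N_t)/t$. Let $Q(\cdot|x)$ be the law of $N_2-N_1$. For $x\ge2$ the rates are linear, and this law is $g_{x+3/4,1}$.

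The divergence between endpoint laws is at most the divergence between path laws. The likelihood formula for counting processes therefore gives

$$\mathcal E(\lambda;Q)\le\int_1^2\Upsilon(\lambda t)\,\frac{dt}t\le\tfrac12\log2.$$

Expanding the logarithm in (2) and using the first four Poisson moments gives

$$\Upsilon(\lambda)=\frac12-\frac5{96\lambda}+o(1/\lambda).$$

The function $\Upsilon$ is analytic and nonconstant on $(0,\infty)$, so the integral is strictly below $\frac12\log2$ for every $\lambda>0$. By continuity and the expansion, the margin is at least $c_1/(1+\lambda)$ on $\lambda\ge1/10$, for some $c_1>0$.

Next, mix $Q(\cdot|0)$ with a point mass at zero of small weight $\eta$. Since $Q(0|0)=2^{-1/2}$, the expected divergence changes by

$$-e^{-2\lambda}\log\big(1+\eta(\sqrt2-1)\big)-e^{-\lambda}(1-e^{-\lambda})\log(1-\eta).$$

For small $\eta$, this is at most $-\eta/5$ on $[0,1/10]$ and at most $2\eta e^{-\lambda}$ everywhere. A small enough $\eta$ thus gives the required margin for all $\lambda$.

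Finally, the Poisson mixtures form a convex set that is closed in total variation. Csiszár's projection theorem [12] states that if such a set contains some $P$ with $D_{KL}[P\|Q]<\infty$, it contains a $Q^*$ with

$$D_{KL}[P\|Q]\ge D_{KL}[P\|Q^*]+D_{KL}[Q^*\|Q]$$

for all its members $P$. Replacing $Q(\cdot|0)$ and $Q(\cdot|1)$ by their projections makes them Poisson mixtures and increases no expected divergence. □

Proof of Theorem 4:

*Step 1: lower bound.* For fixed $k$, we claim that $\liminf\Delta_k(a,b)\ge\gamma_k$ as $a\to\infty$ and $b\to1$. Standardize counts by $y\mapsto(y-a/b)/\sqrt{a/b}$. Then $g_{a,b}$ tends weakly to $N(0,2)$.

Given any sequence in $\mathcal M_k$, pass to a subsequence along which the weights converge and the standardized rates converge in $[-\infty,\infty]$. Each component tends either to some $N(\theta,1)$ or to a point mass at $\pm\infty$. Replacing the latter by normal components cannot increase the divergence from $N(0,2)$. Weak lower semicontinuity of the divergence proves the claim.

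Now average $\mathcal E(\lambda;Q)$ over the prior $\beta e^{-\beta\lambda}$. By (1),

$$\mathcal E_k^*\ge\int_0^\infty\mathcal E(\lambda;P_G)\,\beta e^{-\beta\lambda}\,d\lambda+E\,\Delta_k(x+1,\beta+1),$$

where $\alpha=1$ and $x$ has its marginal law. As $\beta\to0$, both $\lambda$ and $x$ tend to infinity in probability. Theorem 1 and the claim give the lower bound.

Since $\gamma_1=\frac12-\frac12\log2$, inequality (2) gives equality for $k=1$. From now on $k$ is large, and constants do not depend on $k,x,y,\lambda$ or on the measure $\nu$ chosen next.

*Step 2: properties of a good Gaussian mixture.* Let $\nu$ have at most $k$ atoms and satisfy $D_{KL}[\varphi_2\|f_\nu]\le e^{-k}$. By (3), such measures exist and come arbitrarily close to achieving $\gamma_k$. Write $f=f_\nu$.

The Fourier transform of $f-\varphi_2$ at frequency $s$ is bounded both by $2e^{-s^2/2}$ and, through Pinsker's inequality, by $2e^{-k/2}$. Hence

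$$\|(f-\varphi_2)^{(j)}\|_\infty\le C_je^{-k/4}.\tag{16}$$

Also $\nu$ tends weakly to $\mu=N(0,1)$, so $\nu[-3,3]\ge1/2$. It follows that

$$f(v)\ge\tfrac12\varphi(|v|+3),\qquad \frac{\varphi(v-\theta)}{f(v)}\le2e^{-\theta^2/4}\quad\text{for }|\theta|\ge4(|v|+3).\tag{17}$$

For a polynomial $q(\theta,v)$, write

$$[q]_\nu(v)=\frac1{f(v)}\int q(\theta,v)\,\varphi(v-\theta)\,d\nu(\theta),$$

and define $[q]_\mu$ in the same way, with $f_\mu=\varphi_2$. By (17), $|[\theta^j]_\nu|\le C_j(1+|v|)^j$. These moments are polynomials in $v$ and the ratios $f^{(i)}/f$. They satisfy $[\theta^j]'=[\theta^{j+1}]-[\theta][\theta^j]$.

Call a function of $v$ *small* if it and its first four derivatives are bounded by $Ck^{-2}(1+|v|)^C$. Then $G_0=\log(\varphi_2/f)$ is small. So is the difference between the values under $\mu$ and $\nu$ of any fixed polynomial in $v$ and the moments. Indeed, on $|v|\le\sqrt k/2$ these functions and their derivatives are exponentially small by (16). Elsewhere they are polynomially bounded, and $1\le16k^{-2}v^4$.

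*Step 3: the rule.* For $x\le k/4$, Carathéodory's theorem gives a mixture of at most $k-1$ Poisson distributions that agrees with $Q_0(y|x)$ for $0\le y\le k-3$. Give it weight $1-k^{-2}$, and add $P(\cdot|1)$ with weight $k^{-2}$. This defines $Q(\cdot|x)$.

For $x>k/4$, put $m=x+3/4$ and $\sigma=(-1)^x$. On $|\theta|\le m^{1/50}$, use the Cornish–Fisher map

$$\Lambda_m(\theta)=m+\sqrt m\,\theta+\frac{\theta^2-1}3+\frac{\theta^3-7\theta}{36\sqrt m},$$

and set $\Lambda_m=m$ elsewhere. Define

$$Q(y|x)=\int P\big(y\,\big|\,\Lambda_m(\sigma\theta)\big)\,d\nu(\theta).$$

In both cases $Q(\cdot|x)\in\mathcal M_k$.

The map $\Lambda_m$ nearly carries $\mu$ to the gamma law of shape $m$ and rate one. To see this, put $u=\Lambda_m/m-1$. Up to errors $O(m^{-5/4})$ on $|\theta|\le m^{1/50}$,

$$\begin{aligned}m(\log(1+u)-u)&=-\frac{\theta^2}2+\frac\theta{3\sqrt m}-\frac{\theta^2+2}{36m},\\ \log(1+u)&=\frac\theta{\sqrt m}-\frac{\theta^2+2}{6m},\\ \log\frac{\Lambda_m'}{\sqrt m}&=\frac{2\theta}{3\sqrt m}-\frac{5\theta^2+7}{36m}.\end{aligned}$$

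Together with Stirling's formula, these give

$$\frac{\Lambda_m^{m-1}e^{-\Lambda_m}}{\Gamma(m)}\,\Lambda_m'=\varphi(\theta)\big(1+O(m^{-5/4})\big).\tag{18}$$

*Step 4: comparison with $Q_0$.* Let $x,y$ be independent draws from $P(\cdot|\lambda)$, and put

$$D=\log\frac{Q_0(y|x)}{Q(y|x)},\qquad n=x+y.$$

Then $\mathcal E(\lambda;Q)=\mathcal E(\lambda;Q_0)+E\,D$.

If $x\le k/4$ and $y\le k-3$, then $D\le2k^{-2}$. In all other cases, $D\le-\log Q(y|x)\le C(n+1)^2$. For $x\le k/4$ this follows from the component $P(\cdot|1)$, and for $x>k/4$ from $\nu[-3,3]\ge1/2$.

For $n>k/4$, put $h=\sqrt{2/n}$ and $v=h(y-x)$. Given $n$, the difference $y-x$ is a sum of $n$ independent fair signs, and $(-1)^x$ is their product. Call the pair $(x,y)$ *typical* if $|v|\le n^{1/100}$. By Hoeffding's inequality, atypical pairs have conditional probability at most $2\exp(-n^{1/50}/4)$. Their contribution to the upper bounds below is $O(n^{-5/4})$.

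Consider a typical pair with $x>k/4$. We have

$$m=h^{-2}\big(1-vh/2+3h^2/4\big),\qquad y-m=v/h-3/4.$$

Expand $y\log(1+u)-mu$ in powers of $h$ and exponentiate. For $|\theta|\le m^{1/50}$, this gives

$$P(y|\Lambda_m(\theta))=\kappa(x,y)\,\varphi(v-\theta)\,\big[1+hq_1+h^2q_2+O(n^{-5/4})\big].\tag{19}$$

Here $\kappa$ does not depend on $\theta$, $q_2(\theta,v)$ is a fixed polynomial, and

$$q_1(\theta,v)=\frac{\theta(v^2-3)}4+\frac\theta3-\frac{v(\theta^2+2)}6.$$

The remainder is $O(h^3(1+|\theta|+|v|)^9)$, which is within the stated bound. Note that $q_1(-\theta,-v)=-q_1(\theta,v)$.

Integrating (19) against $\nu$, or its reflection, gives a lower bound on $Q(y|x)$. By (17), the integrals of the polynomial terms can be extended to all $\theta$ with negligible error.

By (18), integrating (19) against $\mu$ gives $Q_0(y|x)$ with relative error $O(n^{-5/4})$. The omitted rates are negligible because the posterior is gamma with shape $m+y$ and rate two. Its mean is $m+O(m^{51/100})$, while the omitted rates are at distance at least a constant times $m^{52/100}$ from $m$.

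Taking logarithms, we obtain

$$D\le G_0(\sigma v)+\sigma h\,G_1(\sigma v)+\frac{C(1+|v|)^C}{k^2n}+Cn^{-5/4},\tag{20}$$

where $G_1=[q_1]_\mu-[q_1]_\nu$ is small. The third term bounds $h^2$ times the difference between the values of $[q_2]-[q_1]^2/2$ under $\mu$ and $\nu$. That difference is small by Step 2.

*Step 5: averaging.* We show that for every $n$,

$$E[D\,|\,n]\le D_{KL}[\varphi_2\|f]+\frac{Ck^{-1/4}}{n+1}.\tag{21}$$

For $n\le k/4$, this follows from $D\le2k^{-2}$. For $k/4<n\le k-3$, that bound and (20) give $E[D|n]\le C(k^{-2}+n^{-5/4})$, which is enough.

For $n\ge k-2$, every typical pair has $x>k/4$, so (20) applies. Split $G_0$ and $G_1$ into even and odd parts. The first two terms of (20) become

$$G_0^{\rm even}(v)+\sigma G_0^{\rm odd}(v)+h\sigma G_1^{\rm even}(v)+hG_1^{\rm odd}(v).$$

The last term has conditional mean zero by symmetry.

For the middle terms, condition on all but $j$ of the signs. The mean of $\sigma G(v)$ is then $\pm2^{-j}$ times a $j$-th difference of $G$ with step $2h$. Take $j=2$ for $G_0^{\rm odd}$ and $j=1$ for $G_1^{\rm even}$. Each moment of $v$ is bounded uniformly in $n$, so both middle terms have mean $O(k^{-2}/n)$.

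For the first term, replace the signs one at a time by standard normal variables. The first three moments agree, so Taylor's formula bounds the total change by $O(nh^4k^{-2})=O(k^{-2}/n)$. After the replacement, the mean is $\int G_0\varphi_2=D_{KL}[\varphi_2\|f]$. This proves (21).

Finally, $n$ is Poisson with mean $2\lambda$, so $E(n+1)^{-1}\le C/(1+\lambda)$. Lemma 3 and (21) give

$$\mathcal E(\lambda;Q)\le\tfrac12\log2+D_{KL}[\varphi_2\|f_\nu]-\frac{c_0-Ck^{-1/4}}{1+\lambda}.$$

For large $k$, the last numerator is positive. Taking the infimum over $\nu$ proves the equality, and (3) gives the rate. □

## 6. Discussion and Conclusion

The advantage of Bayesian averaging found in [1] can be recovered with finitely many components, up to an exponentially small loss. Theorems 3 and 4 determine how small that loss can be. For the Audic–Claverie model at a fixed count, each further component asymptotically divides it by $(1+\sqrt2)^4\approx34$. The worst-case excess over half a bit falls at the slower exponential rate $(2+\sqrt3)^2\approx14$ per component, and it never vanishes.

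Two questions remain open. We have not computed how large $k$ must be for equality in Theorem 4, and we do not know whether equality holds for every $k$. Also, Theorem 3 is not uniform in the count. The regime in which $x$ grows in proportion to $k$ is the natural place to look for the transition between the two exponents.

## Appendix A

We prove (3). Put $\rho=2-\sqrt3$ and $b_s(v)=e^{-3(v-s)^2/8}$. A function $f$ is a positive combination of $k$ translates of $\varphi$ exactly when $f/\sqrt{\varphi_2}$ is a positive combination of $k$ functions $b_s$.

To $\psi\in L^2(\mathbb R)$ associate the kernel

$$\mathcal K_\psi(u,u')=\psi\Big(\frac{u+u'}2\Big)e^{-3(u-u')^2/32}.$$

Its Hilbert–Schmidt norm is a fixed multiple of $\|\psi\|_2$. The kernel of $b_s$ is $a_s(u)a_s(u')$, where $a_s(u)=e^{-3(u-s)^2/16}$, so it has rank one. The kernel of $\sqrt{\varphi_2}$ is proportional to $e^{-[(u+u')^2+3(u-u')^2]/32}$. By Mehler's formula, its eigenvalues are proportional to $\rho^j$, $j\ge0$, because $((1+\rho)/(1-\rho))^2=3$.

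*Lower bound.* By the Eckart–Young theorem, every combination $\psi$ of $k$ functions $b_s$ satisfies

$$\|\psi-\sqrt{\varphi_2}\|_2^2\ge\rho^{2k}/C.\tag{22}$$

Let $f$ be a $k$-component mixture with $\varepsilon=D_{KL}[\varphi_2\|f]$ small. Then $\int(\sqrt f-\sqrt{\varphi_2})^2\le\varepsilon$. Define $v_0>0$ by $\varphi_2(v_0)=\varepsilon$. Since $f(v+s)+f(v-s)\ge2e^{-s^2/2}f(v)$,

$$f(v)\le C\int_{v-1}^{v+1}f\le C\big(e^{|v|}\varphi_2(v)+\varepsilon\big).$$

Thus $f/\varphi_2\le\varepsilon^{-o(1)}$ on $[-v_0,v_0]$. For $\psi=f/\sqrt{\varphi_2}$, both $\int_{-v_0}^{v_0}(\psi-\sqrt{\varphi_2})^2$ and $\psi(\pm v_0)^2$ are therefore at most $\varepsilon^{1-o(1)}$.

Delete from $\psi$ the terms $b_s$ with $|s|>v_0$. On $[-v_0,v_0]$, they total at most $\psi(v_0)+\psi(-v_0)$. Outside that interval, the remaining terms total at most the same quantity times $e^{-3(|v|-v_0)^2/8}$. Applying (22) to the remaining sum gives $\varepsilon^{1-o(1)}\ge\rho^{2k}/C$.

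*Upper bound.* Write $\sqrt{\varphi_2}=C\int b_s\,p(s)\,ds$, where $p$ is the $N(0,8/3)$ density. After rescaling its two variables, $a_s(u)\sqrt{p(s)}$ is a Mehler kernel:

$$a_s(u)\sqrt{p(s)}=C\sum_{j\ge0}\rho^{j/2}\,\psi_j(u)\,H_j(s)\sqrt{p_0(s)}.$$

Here the $\psi_j$ are orthonormal, $p_0$ is a centred normal density, and the $H_j$ are its orthonormal polynomials. The ratio $\rho^{1/2}$ is fixed by the eigenvalues found above.

Let $s_l,\mu_l$ be the $k$-point Gauss rule for $p_0$. Replace $p(s)\,ds$ by masses $\mu_l\,p(s_l)/p_0(s_l)$ at the points $s_l$. In the basis $\psi_j$, the resulting change of the kernel has entries proportional to

$$\rho^{(i+j)/2}\Big(\sum_l\mu_lH_i(s_l)H_j(s_l)-\delta_{ij}\Big).$$

These vanish for $i+j<2k$.

For $0\le\tau<1$, Mehler's formula shows that $\sum_j\tau^jH_j(s)^2$ is a power series in $s^2$ with nonnegative coefficients. The Gauss rule never overestimates an even moment, so $\sum_l\mu_lH_j(s_l)^2\le\tau^{-j}/(1-\tau)$. Taking $\tau=j/(j+1)$ bounds this by $e(j+1)$.

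Summing the squared entries gives a positive $k$-term combination $f$ with

$$\int(f-\varphi_2)^2/\varphi_2\le Ck^3\rho^{2k}.$$

Normalization preserves this bound, as after (15). The mixing measure then tends weakly to $N(0,1)$, so $\log(\varphi_2/f)\le C(1+v^2)$, as in (17).

On $|v|\le k$, apply the inequality $s-1-\log s\le C(s-1)^2(1+\log_+(1/s))$ with $s=f/\varphi_2$. On $|v|>k$, use $s-1-\log s\le(s-1)^2+\log_+(1/s)$. Integrating against $\varphi_2$ gives $\gamma_k\le Ck^5\rho^{2k}$, which completes the proof of (3). □

## References

1. Tiňo, P. Pushing for the extreme: Estimation of Poisson distribution from low count unreplicated data—How close can we get? *Entropy* **2013**, *15*, 1202–1220.
2. Audic, S.; Claverie, J.-M. The significance of digital gene expression profiles. *Genome Res.* **1997**, *7*, 986–995.
3. Braess, D.; Sauer, T. Bernstein polynomials and learning theory. *J. Approx. Theory* **2004**, *128*, 187–206.
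4. Li, X. Nearly minimax empirical Bayesian prediction of independent Poisson observables. **2023**, arXiv:2310.02004.
5. Wu, Y.; Verdú, S. The impact of constellation cardinality on Gaussian channel capacity. In Proceedings of the 48th Annual Allerton Conference on Communication, Control, and Computing, 2010.
6. Ma, Y.; Wu, Y.; Yang, P. On the best approximation by finite Gaussian mixtures. **2024**, arXiv:2404.08913.
7. Karvonen, T.; Oates, C.J.; Girolami, M. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.* **2021**, *90*, 2209–2233.
8. Baratchart, L.; Stahl, H.; Wielonsky, F. Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. *J. Approx. Theory* **2001**, *108*, 53–96.
9. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society: Providence, RI, USA, 1975.
10. Vanlessen, M. Strong asymptotics of Laguerre-type orthogonal polynomials and applications in random matrix theory. *Constr. Approx.* **2007**, *25*, 125–175.
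11. Komaki, F. A class of proper priors for Bayesian simultaneous prediction of independent Poisson observables. *J. Multivar. Anal.* **2006**, *97*, 1815–1828.
12. Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **1975**, *3*, 146–158.
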